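# On the Memory Required for Constant-Factor Robust Control of Partially Observed Systems with Additive Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an agent must store to keep the worst-case total cost of a partially observed system within a factor $\rho$ of the optimum. The system has a fixed number $n$ of states, horizon $T$ and nonnegative costs, and it may vary with time. The agent is deterministic, knows the time, and recursively updates a finite-valued summary of its observations. The standard information state, with rounded costs, takes polynomially many values in $T$. We show that $O((\log T)^{6n})$ values always suffice for $\rho=17^{3n}$. We then construct systems showing that both exponents have the right order in $n$. For $n\ge3$, every constant factor requires $\Omega((\log T/\log\log T)^{n-2})$ values. For $n\ge4$, every factor below $(5/4)^{n-3}$ requires $T^{1/(n-3)}/256$ values. Both constructions have binary actions, observations and costs.

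## I. Introduction

An agent that needs a guarantee against every disturbance, but sees the state only in part, must in general base its actions on its whole history. An *information state* replaces this history by a smaller summary. For terminal costs, the set of feasible states is enough [2]. For additive costs, one also keeps the largest cost that may have been accrued on the way to each state [3], [4]. This second summary takes more values as the horizon grows. Dave, Venkatesh and Malikopoulos [1] gave a general definition of information states for additive costs, and counted about $|\mathcal A_t|^{n}$ values for the normalized summary, where $\mathcal A_t$ is the set of accrued costs. To obtain smaller summaries, they introduced *approximate* information states, analogous to the stochastic ones of [5], and bounded the resulting loss. Later work treats instantaneous and discounted costs [6], [7]. These bounds evaluate a given summary, and leave open how small a good summary can be.

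Lower bounds on memory are known in neighboring models. Kutay, Eryilmaz and Shroff [8] bound the additive loss of finite-state controllers in discounted stochastic problems. For games with counters, Colcombet and Löding [9] and Fijalkow et al. [10] study when fixed memory suffices if the bound on the counters may be replaced by some, possibly nonlinear, function of itself. A constant-factor guarantee requires that function to be linear. In the streaming model, deterministic counting requires polynomially many memory states even when a constant relative error is allowed [11], [12]. Since the information state consists of counters, this might suggest that constant-factor control also needs polynomially many values. We show that the answer depends on the factor.

We make three contributions, all for deterministic, recursively updated controllers of time-varying systems with $n$ states and nonnegative costs:

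1. Polylogarithmically many values suffice for a factor that depends only on $n$ (Theorem 1).
2. For $n\ge3$, no number of values independent of the horizon gives any constant factor, and the exponent of the logarithm must be linear in $n$ (Theorem 2).
3. Unless the factor is exponential in $n$, polynomially many values are necessary (Theorem 3).

We know of no earlier sub-polynomial upper bound, or unbounded lower bound, for large constant factors in this model.

Section II states the model. Section III constructs the small controller, and Section IV constructs the hard systems. Section V lists open questions. The longer proofs are in the appendices.

## II. Model

### A. Notation and Preliminaries

As in [1], [13], $[[X|y]]$ is the set of values of an uncertain variable $X$ that are consistent with the realization $y$. We write $\log$ for the binary logarithm and $\ln$ for the natural one. In a rooted forest, $\operatorname{path}(x)$ is the set of vertices from a leaf $x$ to its root, both included.

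### B. Problem Formulation

The model is that of [1]. At times $t=0,\dots,T$, with $T\ge1$, the state and observation satisfy $X_{t+1}=f_t(X_t,U_t,W_t)$ and $Y_t=h_t(X_t,N_t)$. The state lies in a set $\mathcal X$ of $n$ elements. A strategy $\boldsymbol g$ selects the action $U_t=g_t(M_t)$ from the memory $M_t=(Y_{0:t},U_{0:t-1})$. Its performance is
$$\mathcal J(\boldsymbol g):=\max\sum_{t=0}^Tc_t(X_t,U_t),$$
where the maximum is over the initial state, the disturbances $W_t$ and the noises $N_t$. Let $\boldsymbol g^*$ be an optimal strategy, $\mathcal J^*:=\mathcal J(\boldsymbol g^*)$ and $H:=T+1$.

**Assumption 1.** All variables take finitely many values, all costs are nonnegative, and the uncontrolled inputs range independently over their sets.

We write $x\xrightarrow{u,y}x'$ if, at the time in question, the action $u$ can move $x$ to $x'$ and $x'$ can then produce the observation $y$. For $x\in[[X_t|m_t]]$, the *cost-to-come* $a_t(x|m_t)$ is the largest cost accrued before time $t$ by a trajectory that produces $m_t$ and ends in $x$. It satisfies
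$$a_{t+1}(x'|m_t,u,y)=\max\big\{a_t(x|m_t)+c_t(x,u):\ x\in[[X_t|m_t]],\ x\xrightarrow{u,y}x'\big\}.\tag{1}$$
Because costs are nonnegative, every $m_t$ that can occur under $\boldsymbol g^*$ satisfies
$$a_t(x|m_t)+c_t(x,g^*_t(m_t))\le\mathcal J^*,\qquad x\in[[X_t|m_t]].\tag{2}$$

**Definition 1.** A *controller* consists of finite sets $\mathcal Z_t$ and maps $\psi_t,\gamma_t$, acting by
$$Z_0=\psi_0(Y_0),\qquad U_t=\gamma_t(Z_t),\qquad Z_{t+1}=\psi_{t+1}(Z_t,Y_{t+1}),$$
with $Z_t\in\mathcal Z_t$. Its *size* is $\max_t|\mathcal Z_t|$.

Any exact or approximate information state with state-like evolution [6], together with a control law, is a controller. The clock and the description of the maps do not count toward the size.

**Problem 1.** For $\rho\ge1$, determine the least number $K^*(n,T,\rho)$ such that every system with $n$ states and horizon $T$ has a controller of at most that size with $\mathcal J\le\rho\mathcal J^*$.

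**Remark 1.** Some optimal strategy depends only on the cost-to-come, normalized by its maximum [1], [3], [4]. Standard rounding then gives
$$K^*(n,T,1+\epsilon)\le\big(H(1+1/\epsilon)+2\big)^n.\tag{3}$$
Indeed, round each cost up to a multiple of $\epsilon\mathcal J^*/H$, or leave it unchanged if $\mathcal J^*=0$. Solve the rounded problem and store its cost-to-come. It is updated by (1), and by (2) its entries are at most $(1+\epsilon)\mathcal J^*$.

## III. Controllers of Polylogarithmic Size

In this section, we improve the dependence on $T$ in (3) at the price of a larger factor. The controller does not estimate the true cost-to-come. It acts as $\boldsymbol g^*$ would after a fictitious history, whose cost-to-come bounds the true one up to a constant factor. Acting on a worst fictitious history is a familiar device in games [9]. The difficulty here is that histories are not totally ordered, and exchanging one for another at every step must not accumulate error.

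We assume until the proof of Theorem 1 that $\mathcal J^*\le H$, and we set
$$\Lambda:=10(n+\log H),\qquad P:=8^n\Lambda\ln(2H),\qquad D_t:=9n^2(t+1)P .$$
With $Q:=2^nH\ge4$, the bounds $n^2\le4^{n-1}$, $\Lambda\le5Q$ and $\ln(2H)\le H$ give $4D_{T+1}\le72n^2HP\le90Q^6\le Q^{10}$. Hence
$$D_{T+1}\le2^{\Lambda-2}.\tag{4}$$

### A. Ledgers

We first develop a way to account for several growing numbers at once.

**Definition 2.** A *ledger* is a list of $k\le3n-1$ entries. Entry $j$ has a *length* $\ell_j\in[1,2H]$, a *weight* $\mu_j\in\{1,2,4,\dots\}$ and an *age* $\beta_j\in[2\mu_j,5\mu_j]$. The ages are synchronized: for some real $\tau$,
$$\beta_j-\tau\in\mu_j\mathbb Z,\qquad j=1,\dots,k.\tag{5}$$
Write $\Lambda\ln\ell_j=\nu_j+\phi_j$, with an integer *level* $\nu_j$ and $\phi_j\in[0,1)$. The *estimate* $E_j$ and the *debt* $D$ are
$$E_j:=\exp(\zeta_j/\Lambda),\qquad \zeta_j:=\nu_j+\log\mu_j+\tfrac13\big(1+\beta_j/\mu_j\big),$$
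$$D:=\sum_{j=1}^k2^j(\beta_j-\mu_j\phi_j).$$

The estimates do not depend on the fractional parts $\phi_j$, and the debt depends on them only through one linear form. This is what will allow histories to be exchanged.

Since $\beta_j-\mu_j\phi_j\ge\mu_j$, every weight is at most $D$. Thus $\Lambda\ln\ell_j\le\zeta_j\le\Lambda\ln\ell_j+\log D+2$, and by (4),
$$E_j\ge\ell_j\ \text{ always},\qquad E_j\le e\,\ell_j\ \text{ if }D\le D_{T+1}.\tag{6}$$

We use three elementary operations.

1. *Truncating* deletes the last entries. It does not increase the debt.
2. *Appending* adds a last entry with a given length, weight $1$, and the age in $[2,3)$ that satisfies (5). It increases the debt by at most $3\cdot2^{3n-1}\le P$.
3. *Advancing* increases $\tau$ and all ages at a common speed. When $\beta_j=5\mu_j$, the entry is *doubled* before we continue. Its weight becomes $2\mu_j$, and its age becomes whichever of $4\mu_j$ and $5\mu_j$ is congruent to $\tau$ modulo $2\mu_j$.

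A doubling increases $\zeta_j$ by $0$ or $1/6$ and does not increase the debt. In particular, advancing never decreases an estimate.

**Lemma 1.** *Consider a ledger with $k$ entries, and let $\delta\ge0$ satisfy $\ell_j+\delta\le2H$. We can lengthen entry $j$ by $\delta$ and adjust the weights and ages so that no estimate decreases, $E_j$ increases by at least $2^{j-k-1}\delta/3$, and the debt increases by at most $P$.*

*Proof.* Increase $s:=\Lambda\ln\ell_j$ continuously to its new value. Meanwhile, advance at speed $d\tau/ds=2^{j-k-1}\mu_j$, using the current weight. Between doublings and level changes,
$$\frac{dD}{ds}=(2^{k+1}-2)2^{j-k-1}\mu_j-2^j\mu_j\le0,\qquad\frac{d\zeta_j}{ds}=\frac{2^{j-k-1}}3 .$$
The second identity and (6) give $dE_j/d\ell_j=(E_j/\ell_j)2^{j-k-1}/3\ge2^{j-k-1}/3$.

When $s$ reaches an integer, $\nu_j$ increases by one and $\phi_j$ falls from $1$ to $0$. If $\mu_j=1$, we do nothing more, so $\zeta_j$ increases by $1$ and $D$ by $2^j$. If $\mu_j\ge2$, let $r:=\beta_j/\mu_j$. Subtract $\mu_j$ from $\beta_j$, and then halve $\mu_j$ if $r<3$. This leaves $D$ as it was just before the level change, and preserves (5) and the range of the age. The total change in $\zeta_j$ is $2/3$ if $r\ge3$, and $(r-2)/3\ge0$ otherwise.

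There are at most $\Lambda\ln(2H)$ level changes, so the debt increases by at most $P$. The weights therefore stay bounded. Since there are finitely many halvings, there are finitely many doublings, and the process terminates. ∎

### B. Records

Next, we attach a ledger to a history. We keep one trajectory for each feasible state and store their shared initial segments in a forest. The way we prune and renumber this forest is borrowed from the determinization of automata [14], [15].

**Definition 3.** A *record* at time $t$ consists of:

1. a memory $m_t$ that can occur under $\boldsymbol g^*$;
2. a rooted forest on vertices $1,\dots,k$, in which parents have smaller numbers than their children, each non-leaf has at least two children, and the leaves are labeled bijectively by $[[X_t|m_t]]$;
3. a ledger with one entry per vertex and debt at most $D_t$, such that every leaf $x$ satisfies
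$$\sum_{j\in\operatorname{path}(x)}\ell_j\le t+1+a_t(x|m_t).\tag{7}$$

Note that $k\le2n-1$. The *certificate* of the leaf $x$ is
$$G(x):=\sum_{j\in\operatorname{path}(x)}17^{3n-j}E_j .$$

The certificates will bound the true accrued cost. We first show that they can follow one step of the system.

**Lemma 2.** *Consider a record at time $t\le T$, and let $u=g_t^*(m_t)$.*

*(a) Every leaf $x$ satisfies $G(x)+c_t(x,u)\le17^{3n}H$.*

*(b) If $t<T$ and $y\in[[Y_{t+1}|m_t,u]]$, there is a record at time $t+1$, with memory $(m_t,u,y)$ and certificates $G'$, such that $G'(x')\ge G(x)+c_t(x,u)$ whenever $x$ is a leaf and $x\xrightarrow{u,y}x'$.*

*Proof.* See Appendix A. ∎

A record *dominates* another at the same time if it has the same set of labels and each of its certificates is at least as large. The main step is that few records dominate any given collection.

**Lemma 3.** *For every finite set $\mathcal C$ of records at time $t\le T$, there is a set of at most $2^{8n^2}\Lambda^{6n}$ records at time $t$ such that each member of $\mathcal C$ is dominated by one of them.*

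*Proof.* See Appendix B. ∎

### C. The Controller

**Theorem 1.** *Under Assumption 1, for all $n,T\ge1$,*
$$K^*(n,T,17^{3n})\le2^{8n^2}\big(10n+10\log(T+1)\big)^{6n}.$$

*Proof.* If $\mathcal J^*>0$, scale the costs so that $\mathcal J^*=H$. If $\mathcal J^*=0$, scale them so that every positive cost exceeds $17^{3n}H$. In either case, it suffices to achieve $\mathcal J\le17^{3n}H$.

For each feasible $y_0$, form a record with one isolated vertex for each state in $[[X_0|y_0]]$, of length $1$, weight $1$ and age $2$. Its debt is less than $2^{n+2}\le D_0$. Let $\mathcal Z_0$ be the set that Lemma 3 gives for these records, and let $\psi_0(y_0)$ dominate the record of $y_0$.

Given $\mathcal Z_t$, set $\gamma_t(z):=g_t^*(m_t)$, where $m_t$ is the memory in the record $z$. If $t<T$, apply Lemma 2(b) to each $z\in\mathcal Z_t$ and each observation $y$ feasible for it. Let $\mathcal Z_{t+1}$ be the set that Lemma 3 gives for the resulting records, and let $\psi_{t+1}(z,y)$ dominate the record obtained from $(z,y)$. Define the remaining values of the maps arbitrarily.

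We claim that, on every trajectory of this controller, $X_t$ labels a leaf of $Z_t$ and the cost accrued before time $t$ is at most $G(X_t)$. This holds at $t=0$. If it holds at $t$, then $X_t\xrightarrow{U_t,Y_{t+1}}X_{t+1}$ shows that $Y_{t+1}$ is feasible for $Z_t$. Lemma 2(b) and domination then give the claim at $t+1$. Finally, Lemma 2(a) at time $T$ bounds the total cost by $17^{3n}H$. ∎

**Remark 2.** The size does not depend on the cost values or on the numbers of actions and observations. The construction starts from $\boldsymbol g^*$, so it reduces storage and not offline computation. Its guarantee is proved directly, and we do not claim that the records have small approximation parameters $\epsilon_t$ in the sense of [1].

## IV. Lower Bounds

In this section, we construct two families of time-varying systems. Both are *binary*: actions, observations, disturbances and noises take two values, and all costs are $0$ or $1$. Unless we specify otherwise, a step leaves the state unchanged, costs $0$ and has observation $0$. Such steps also fill any unused part of the horizon.

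### A. The Size Must Grow with the Horizon

The first system has a nominal state $0$, an alarm state $*$, and hidden faults $1,\dots,d$, where $d=n-2$. The actions are *pay* and *expose*. For a fault $j$ and an integer $\ell\ge0$, a *test* $(j,\ell)$ consists of steps $0,\dots,\ell+1$.

- At step $0$, if the action is *expose* or $\ell=0$, the disturbance sends the states $0$ and $*$ to either $0$ or $*$. Otherwise these states go to $0$, and the state $j$ incurs cost $1$.
- At step $1$, the observation is $1$ in state $*$ and $0$ in states $0$ and $j$. In the other fault states, the noise chooses it. We call an observation $1$ at this step a *$j$-alarm*.
- At each of the steps $1,\dots,\ell$, the state $*$ incurs cost $1$.
- At step $\ell+1$, the disturbance sends $*$ to either $0$ or $j$.

Thus paying charges a fault that may have been present since the last $j$-alarm, whereas exposing risks a cost $\ell$ on the nominal trajectory.

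Fix integers $L\ge1$ and $b\ge2$. A *round* contains $b^{L-i}$ tests $(j,b^i)$ for each fault $j$ and each *scale* $i=0,\dots,L$, in any fixed order. It ends with one test $(j,0)$ for each $j$. The system runs $R:=(L+1)b^L$ rounds.

A good controller must know the scale of the time since the last $j$-alarm, for all $j$ at once. Widely separated time scales are also the source of the counterexample in [10], which concerns a reachability game.

**Theorem 2.** *Let $n\ge3$, $\rho\ge1$, $L\ge1$, $b=\lceil64(L+1)\rho^2n^4\rceil$ and $T\ge b^{2L+2}$. In the binary system above, every controller with $\mathcal J\le\rho\mathcal J^*$ has size at least $L^{n-2}/2$.*

*Proof.* See Appendix C. ∎

Taking $n=3$ and $L=2K+1$ shows that controllers of a fixed size $K$ can lose a factor of order $T^{1/(8K+8)}$ on three-state systems.

**Remark 3.** Three states are necessary, since $K^*(2,T,1)\le2$. To see this, consider the times at which some observation can be produced by both states, and replace the sensor at each such time by that constant observation. Every closed-loop trajectory of the new system is one of the old system, so the optimal value does not increase. A controller for the new system can be run on the old one by ignoring those observations. At all other times, the observation identifies the state. Under the optimal strategy of Remark 1, the normalized cost-to-come is then determined by the time and the last identified state.

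**Remark 4.** For $n=3$, the system is also a game with two counters on a time-layered arena of bounded width. One counter records payments and is reset by alarms, and the other records the cost of alarms. Appendix C applies to this game as well, so fixed memory forces a superlinear increase in the bound on the counters. In particular, the bound of twice the value quoted in the arXiv version of [10, Theorem 1] must be replaced by a nonlinear function of the value when there are two counters.

### B. The Factor Must Be Exponential in the Number of States

The second system has an active state $0$, resting states $1,\dots,d$, and auxiliary states $\mathsf a,\mathsf b$, where now $d=n-3$. Fix an integer $K\ge1$ and let $R:=32K$. We define blocks recursively. The block $\Gamma_0$ is one step, with cost $1$ in state $0$. For $1\le k\le d$, the block $\Gamma_k$ has four parts.

1. In one step, the disturbance sends $0$ to either $0$ or $k$.
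2. There follow $R$ *forced rounds*, each consisting of two steps and a copy of $\Gamma_{k-1}$. At the first step, the disturbance either does nothing or sends $0$ to $\mathsf a$ and $k$ to $\mathsf b$. At the second, the observation is $0$ in states $0,k$, it is $1$ in states $\mathsf a,\mathsf b$, and the noise chooses it elsewhere. Then $\mathsf a$ goes to $k$ and $\mathsf b$ goes to $0$.
3. There follow $R$ *free rounds*, each consisting of one step and a copy of $\Gamma_{k-1}$. At that step, action $1$ exchanges the states $0$ and $k$.
4. In one step, $k$ goes to $0$.

The system sends every initial state to $0$ in its first step and then runs $\Gamma_d$.

Within $\Gamma_k$, the agent cannot distinguish two branches of the trajectory. In each round, the branch in state $0$ is charged for the inner block. The disturbance distributes the first $R$ charges in full view of the agent, and the agent must use the next $R$ charges to restore the balance. A small controller loses a constant factor in doing so, and these losses multiply across the levels.

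**Theorem 3.** *Let $n\ge4$, $K\ge1$ and $T\ge(256K)^{n-3}$. The binary system above has $\mathcal J^*\le(32K)^{n-3}$, while every controller of size at most $K$ has $\mathcal J\ge(40K)^{n-3}$.*

*Proof.* See Appendix D. ∎

### C. Consequences for Problem 1

**Corollary 1.** *Fix $n$ and $\rho$, and let $T\to\infty$.*

*(a) If $n\ge4$ and $1<\rho<(5/4)^{n-3}$, then*
$$T^{1/(n-3)}/256\le K^*(n,T,\rho)\le O(T^n).$$

*(b) If $n\ge3$ and $\rho\ge17^{3n}$, then*
$$\Omega\big((\log T/\log\log T)^{n-2}\big)\le K^*(n,T,\rho)\le O\big((\log T)^{6n}\big).$$
*The lower bound in (b) holds for every $\rho\ge1$.*

*Proof.* For (a), use (3) and Theorem 3 with $K=\lfloor T^{1/(n-3)}/256\rfloor$. For (b), use Theorem 1 and Theorem 2 with $L=\lfloor\log T/(3\log\log T)\rfloor$. ∎

**Remark 5.** The lower bounds concern actual performance. They apply to every recursively updated approximate information state, however it is chosen and however its loss is analyzed. They do not limit a summary that is recomputed from the full memory at each step, since an agent using such a summary stores more than the summary.

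## V. Conclusion

For time-varying systems with a fixed number $n\ge4$ of states and nonnegative additive costs, we found two regimes for deterministic controllers. Small constant factors $\rho>1$ require $\Theta(\log T)$ bits of storage, the same order as the rounded cost-to-come. Large constant factors require $\Theta(\log\log T)$ bits. The factor at which the second regime begins is $2^{\Theta(n)}$. We have not determined the base of this exponential, or the exact exponent of $\log T$ between $n-2$ and $6n$. Our hard systems depend on the horizon, and the corresponding question for a single time-invariant system is not settled here.

## Appendix A - Proof of Lemma 2

We modify the record in three steps. Together they use at most $9n^2$ lengthenings and appendings, as counted at the end. The debt therefore never exceeds $D_t+9n^2P=D_{t+1}$, and both inequalities in (6) hold throughout.

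*Step 1: add the costs.* Use Lemma 1 to lengthen each leaf $x$ by $c_t(x,u)$. By (2) and (7), the lengths along any path then sum to at most $t+1+\mathcal J^*\le2H$, so these operations are allowed.

If $x$ is vertex $j$, then $3n-j\ge k+1-j\ge1$. Its term in the certificate thus increases by at least
$$17^{3n-j}\,2^{j-k-1}c_t(x,u)/3\ge(17/6)\,c_t(x,u)\ge c_t(x,u).$$
No other term decreases, so the new certificate of $x$ is at least $G(x)+c_t(x,u)$. By (6), it is at most $17^{3n-1}\cdot e\cdot2H\le17^{3n}H$. This proves (a).

*Step 2: add the new states.* For each $x'\in[[X_{t+1}|m_t,u,y]]$, consider the old leaves $x$ with $x\xrightarrow{u,y}x'$, and choose one with the largest current certificate. Append a vertex of length $1$ as a child of that leaf, and label it $x'$. Afterwards, erase the old labels.

There are now at most $3n-1$ vertices. The new leaves satisfy the inequality in (b). By (1), they also satisfy (7) at time $t+1$. All path sums remain at most $t+2+\mathcal J^*\le2H$.

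*Step 3: restore the shape.* While some vertex $v$ is an unlabeled leaf or an only child, remove it as follows.

1. Truncate the ledger to its first $v-1$ entries.
2. If $v$ is an unlabeled leaf, discard it. Otherwise $v$ is the only child of some $j<v$. Lengthen $j$ by $\ell_v$, and pass the children or the label of $v$ to $j$.
3. Append the entries that followed $v$, in their old order and with their old lengths. Each of their numbers decreases by one.

Parents still precede their children, and the path sums of labeled leaves are unchanged.

We check that no certificate of a labeled leaf decreases. The terms of vertices before $v$ do not decrease. A vertex $i>v$ has a new term of at least $17^{3n-i+1}\ell_i$, whereas its old term was at most $17^{3n-i}e\,\ell_i$. If $v$ is absorbed into $j$, Lemma 1 is applied to a ledger with $v-1$ entries. The term of $j$ therefore increases by at least
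$$17^{3n-j}\,2^{j-v}\ell_v/3\ge17^{3n-v}(17/6)\,\ell_v .$$
Since $17/6>e$, this is at least the old term of $v$.

When Step 3 ends, all leaves are labeled and every non-leaf has at least two children. Steps 1 and 2 use at most $2n$ operations. Step 3 makes at most $3n-1$ removals, each with at most $3n-1$ lengthenings and appendings. The total is at most $2n+(3n-1)^2\le9n^2$. The result is thus a record at time $t+1$, which proves (b). ∎

## Appendix B - Proof of Lemma 3

The *type* $\theta$ of a record is its numbered, labeled forest together with its levels $(\nu_j)$. Take any type that occurs in $\mathcal C$ and any vector $\mu$ of weights. Among the members of $\mathcal C$ of that type, fix one, $r(\theta,\mu)$, whose lengths maximize $\sum_j2^j\mu_j\phi_j$. Its own weights play no role in this choice. Let $\Phi(\theta,\mu)$ be the maximum. It is nondecreasing in each weight.

*Domination.* Take a member of $\mathcal C$, of type $\theta$. Advance its ledger, and follow the quantity
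$$F:=\sum_j2^j\beta_j-\Phi(\theta,\mu).$$
Initially $F\le D\le D_t$. Between doublings $F$ increases continuously, and at a doubling it does not increase. Only finitely many doublings occur during any bounded advance. Moreover, $F\ge\sum_j2^j\mu_j$, which tends to infinity. We can therefore stop at a moment when
$$\sum_j2^j\beta_j=D_t+\Phi(\theta,\mu).\tag{8}$$

Combine the current weights $\mu$ and ages $\beta$ with the memory, forest and lengths of $r(\theta,\mu)$. Condition (7) is inherited from $r(\theta,\mu)$, and the debt equals $D_t$ by (8). The combination is thus a record. Advancing decreased no estimate, and exchanging the lengths changed no level. Hence the new record dominates the original one.

*Counting the ages.* The new record is determined by $(\theta,\mu,\beta)$. Fix $\theta$ and $\mu$, with $k$ entries. For this paragraph, reorder the entries so that $\mu_1\ge\dots\ge\mu_k$, and let $\omega_i\ge2$ be their coefficients in (8). Put $\omega:=\sum_i\omega_i<2^{k+1}$ and $\omega_{<l}:=\sum_{i<l}\omega_i$.

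Since $\mu_l$ divides $\mu_1$, (5) gives $\delta_l:=\beta_1-\beta_l\in\mu_l\mathbb Z$. Let $l\ge2$, and suppose that $\delta_2,\dots,\delta_{l-1}$ are known. Then (8) reads
$$\omega_{<l}\,\beta_1=\text{a known constant}-\sum_{i\ge l}\omega_i\beta_i .$$
Each $\beta_i$ with $i\ge l$ lies in a known interval of length at most $3\mu_l$. Hence $\delta_l$ lies in a known interval of length at most
$$3\mu_l\frac{\omega-\omega_{<l}}{\omega_{<l}}+3\mu_l=\frac{3\mu_l\,\omega}{\omega_{<l}}<3\cdot2^k\mu_l .$$
It therefore has at most $2^{k+2}\le2^{2n+1}$ possible values. The differences $\delta_2,\dots,\delta_k$ and (8) determine $\beta$.

*Counting the records.* Each vertex has at most $2n$ choices of parent and $n+1$ choices of label, counting absence in both cases. It has at most $1+\Lambda\ln(2H)\le\Lambda^2/2$ possible levels and, by (4), at most $\Lambda$ possible weights. Including the ages, the number of choices per vertex is at most
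$$2n(n+1)\,4^n\Lambda^3\le16^n\Lambda^3 .$$
Summing over $k\le2n-1$, we obtain at most $(16^n\Lambda^3)^{2n}=2^{8n^2}\Lambda^{6n}$ records. ∎

## Appendix C - Proof of Theorem 2

A round has at most $d(3R+2)\le4nR$ steps. Since $4nR^2\le b^{2L+2}$, the construction fits in the horizon.

*The optimal cost.* Number the rounds $r=1,\dots,R$. Let $r_j$ be the round of the latest $j$-alarm, or $0$ if there has been none. Consider the strategy that exposes in a test $(j,b^i)$ of round $r$ exactly when $r-r_j\ge b^i$.

A visit to $*$ in such a test costs $b^i\le r-r_j$ and sets $r_j$ to $r$. These visits therefore cost at most $R$ in total for each $j$. Once a trajectory is in a fault $j$, it remains there and produces no further $j$-alarm. It then pays at scale $i$ in at most $b^i$ rounds, for a total of at most $\sum_ib^ib^{L-i}=R$. Hence $\mathcal J^*\le(d+1)R\le nR$.

*Reading scales from a controller.* Fix a controller of size $K$ with $\mathcal J\le\rho nR$. Start it from a value $z$ at the first step of round $r$, and feed it the observation $0$ throughout that round. Let $I_r^j(z)$ be the largest $i$ for which it exposes in some test $(j,b^i)$, or $-1$ if there is none. The map $I_r:=(I_r^1,\dots,I_r^d)$ takes at most $K$ values. We will show that every vector in $\{0,\dots,L-1\}^d$ is a value of $I_r$ for at least half of the rounds.

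Fix such a vector $(i_1,\dots,i_d)$. Let $q:=4\rho n^2$ and $p_j:=q/b^{i_j+1}$. Then $b\ge4(L+1)q^2$ and $\sum_jp_j\le1/2$.

We generate a random trajectory starting at $0$. Each round is independently a *$j$-probe* with probability $p_j$, for $j=1,\dots,d$, and is *quiet* otherwise. In a quiet round, the state stays at $0$. In a $j$-probe, it visits $*$ in the first test $(j,b^i)$ with $i>i_j$ in which the controller exposes. If there is no such test, it visits $*$ in the test $(j,0)$. In both cases, it then returns to $0$ for the rest of the round.

Let $S_r$ be the value of the controller at the first step of round $r$. It is independent of the choice made for round $r$.

*The scale is rarely too large.* If $I_r^j(S_r)>i_j$ and round $r$ is a $j$-probe, the trajectory incurs at least $b^{i_j+1}$ in that round. Its total cost never exceeds $\rho nR$. Taking expectations and using $p_jb^{i_j+1}=q$,
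$$\sum_r\Pr\big[I_r^j(S_r)>i_j\big]\le\frac{\rho nR}{q}=\frac R{4n}.\tag{9}$$

*The scale is rarely too small.* Let $\eta$ be the number of $j$-probes, and let $\xi$ be the number of quiet rounds with $I_r^j(S_r)<i_j$. In each of the latter rounds, the controller pays in all $b^{L-i_j}$ tests $(j,b^{i_j})$.

The $j$-alarms cut the horizon into $\eta+1$ intervals. For each interval, consider a second trajectory. It agrees with the sampled one up to the alarm that opens the interval, but then goes from $*$ to $j$. For the first interval, it starts in $j$. This trajectory can reproduce all sampled observations before the next $j$-alarm, because the state $j$ can produce either observation at step $1$ of the tests for other faults. It thus incurs every payment for $j$ in that interval, and its cost is at most $\rho nR$. Summing over the intervals gives
$$b^{L-i_j}\,\xi\le\rho nR\,(\eta+1).$$
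We have $\mathbb E\eta=Rp_j=(L+1)q\,b^{L-i_j-1}\ge1$, and each round is quiet with probability at least $1/2$. Therefore
$$\sum_r\Pr\big[I_r^j(S_r)<i_j\big]\le2\,\mathbb E\xi\le\frac{4\rho nR(L+1)q}{b}\le\frac R{4n}.\tag{10}$$

*Counting.* Summing (9) and (10) over $j$ gives
$$\sum_r\Pr\big[I_r(S_r)=(i_1,\dots,i_d)\big]\ge R-\frac{dR}{2n}\ge\frac R2 .$$
Thus each of the $L^d$ vectors is a value of $I_r$ for at least $R/2$ rounds. The maps $I_r$ do not depend on the chosen vector, so $L^dR/2\le KR$. ∎

## Appendix D - Proof of Theorem 3

The length $T_k$ of $\Gamma_k$ satisfies $T_0=1$ and $T_k\le2+2R(T_{k-1}+2)\le8RT_{k-1}$. The construction thus uses at most $1+(256K)^d\le T+1$ steps.

We use two properties, both immediate by induction on $k$. A trajectory that enters $\Gamma_k$ in state $0$ leaves it in state $0$. A trajectory that enters it in a resting state larger than $k$ stays there, incurs no cost, and can reproduce the observations of any other trajectory in the block.

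*The optimal cost.* We show by induction that the agent can limit the cost in $\Gamma_k$, entered in state $0$, to $R^k$. This holds for $k=0$.

In the forced rounds of $\Gamma_k$, the agent observes every exchange. It therefore knows that the two branches created in part 1 have been charged $i$ and $R-i$ times, for some $i$. In the free rounds, it charges them $R-i$ and $i$ more times, respectively. Within each inner block it uses the inductive strategy. Each branch then costs at most $R\cdot R^{k-1}$. Hence $\mathcal J^*\le(32K)^d$.

*The cost of a small controller.* Fix a controller of size at most $K$. We prove the following statement by induction on $k$: for every copy of $\Gamma_k$ and every controller value at its first step, some closed-loop trajectory entering in state $0$ costs at least $(5R/4)^k$ in that copy. This holds for $k=0$.

Let $k\ge1$. For each inner block and each controller value at its first step, fix a trajectory given by the induction hypothesis. In every inner block, let the branch in state $0$ follow this trajectory, and let the branch in state $k$ reproduce its observations. Each charge then costs at least $(5R/4)^{k-1}$. It remains to find a trajectory that is charged at least $5R/4$ times.

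The controller value after $s$ forced rounds is now determined by the $s$ exchange decisions. For each value $z$ that arises, let $p_s(z)$ be the largest number of charges of the branch currently in state $0$, over all decision sequences leading to $z$. Define $q_s(z)$ in the same way for the branch in state $k$. The two maxima may come from different sequences.

Let $\mathcal P_s\subseteq\{0,\dots,s\}^2$ consist of the pairs $(p_s(z),q_s(z))$ and their mirror images $(q_s(z),p_s(z))$. Then $|\mathcal P_s|\le2K$. In the next round, the counts $(p,q)$ become $(p+1,q)$ without an exchange and $(q+1,p)$ with one. By symmetry, for $s<R$:

$(\star)$ *For each $(p,q)\in\mathcal P_s$, the set $\mathcal P_{s+1}$ contains a point that is coordinatewise at least $(p+1,q)$, and a point that is coordinatewise at least $(p,q+1)$.*

We now adapt the potential argument of Wang [12, Section 2.2]. For $0\le i\le s$, let
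$$F_s(i):=\max\{q:(p,q)\in\mathcal P_s,\ p\ge i\},\qquad\Delta_s:=\sum_{i=0}^s\big(s-F_s(i)\big).$$
Since $\mathcal P_0=\{(0,0)\}$, property $(\star)$ shows that $F_s$ is well defined and that $F_s(0)=s$.

Let $(p,q)$ attain $F_s(i)$. The first point in $(\star)$ gives $F_{s+1}(i+1)\ge F_s(i)$. If $p\ne i$, the second gives $F_{s+1}(i+1)\ge F_s(i)+1$. The case $p=i$ occurs for at most $2K$ indices $i$. Hence $\Delta_{s+1}\le\Delta_s+2K$, and
$$\Delta_R\le2KR=R^2/16 .$$
All terms of $\Delta_R$ are nonnegative, and more than $R/4$ of them have $i\ge3R/4$. One such index therefore satisfies $F_R(i)\ge3R/4$. Consequently, some value $z$ has $p_R(z)\ge3R/4$ and $q_R(z)\ge3R/4$.

Take two trajectories that attain these maxima. They begin the free rounds in states $0$ and $k$, with the same controller value $z$. From then on they produce the same observations and receive the same actions, and exactly one of them is charged in each round. One of them receives at least $R/2$ further charges, for a total of at least $5R/4$.

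This completes the induction. For $k=d$, we obtain $\mathcal J\ge(40K)^d$. ∎
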